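# The cost of semiorthogonality in the joint bidiagonalization process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial reorthogonalization is meant to keep the Lanczos vectors of the joint bidiagonalization (JBD) process semiorthogonal with as little work as possible. We determine how much work this takes for the two coupled families of Lanczos vectors. We use the normwise model with local errors at most $\epsilon$, and treat computations with small matrices as exact and free. Let $\rho_1,\dots,\rho_k$ be the moduli of the last components of the right singular vectors of the $k\times k$ bidiagonal matrix. Suppose that $k$, and the reciprocals of the bidiagonal entries, of the singular values and of their gaps, are at most $\epsilon^{-o(1)}$. Then
$$\frac{2+o(1)}{\log(1/\epsilon)}\sum_{i=1}^k\log\frac1{\rho_i}+O(k)$$
inner products are necessary for every strategy under worst-case errors, and sufficient for a new one. The new strategy provably keeps semiorthogonality. With some guard bits, it needs two vector updates per inner product and $O(k\log^3(1/\epsilon))$ further updates. For clustered singular values we prove the same lower bound and a weaker form of optimality.

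## 1 Introduction

Zha [21] introduced the JBD process to compute extreme generalized singular values and vectors of a large pair $\{A,L\}$, where $A\in\mathbb R^{m\times n}$ and $L\in\mathbb R^{p\times n}$. Kilmer, Hansen and Español [11] adapted it to general-form regularization. Let
$$\begin{pmatrix}A\\ L\end{pmatrix}=QR=\begin{pmatrix}Q_A\\ Q_L\end{pmatrix}R$$
be a compact QR factorization. In $k$ steps the process reduces $Q_A$ to a lower bidiagonal matrix $B_k\in\mathbb R^{(k+1)\times k}$, with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$. It does so by means of two coupled orthonormal families $u_i$ and $\tilde v_i$. A third family $\hat u_i$, derived from them, reduces $Q_L$.

Rounding errors destroy the orthogonality of these vectors. For the symmetric Lanczos process, Paige [15] showed that the loss occurs in the directions of converged Ritz vectors, and Simon [18] showed that orthogonality to about the square root of the roundoff unit suffices for accurate Ritz values. Selective [16], periodic [5] and partial [17] reorthogonalization all aim at this level. Larsen [12] carried partial reorthogonalization over to bidiagonalization. Jia and Li [8] carried it over to the JBD process, and their algorithm JBDPRO is our starting point. Other analyses cover the JBD process in finite precision and with inexact inner solves [9, 13], backward errors at a given orthogonality level [4, 14], and the Lanczos process without reorthogonalization [3].

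This theory describes what semiorthogonality achieves. What it costs has been studied through experiments and estimates of growth rates. We know of no lower bound that applies to all strategies, and of no strategy proved to do only the necessary work. We supply both.

Let $\theta_1,\dots,\theta_k$ be the singular values of the leading $k\times k$ block of $B_k$. Let $\rho_i$ be the modulus of the last component of its $i$th unit right singular vector, so that $\beta_{k+1}\rho_i$ is the usual residual estimate. Put
$$\Sigma=\sum_{i=1}^k\log(1/\rho_i).\tag{1.1}$$
Our results hold in the model of Section 2, which excludes near-breakdown.

1. Every strategy needs about $2\Sigma/\log(1/\epsilon)-k$ inner products for some admissible errors, even if it knows the exact run in advance (Theorem 3.1).
2. A new form of selective orthogonalization keeps semiorthogonality for all admissible errors. If the values $\pm\theta_i$ are separated, it uses about $2\Sigma/\log(1/\epsilon)$ inner products at most (Theorems 4.1 and 4.2). With guard bits, its total number of vector operations is at most three times its number of inner products, plus a term nearly linear in $k$ (Theorem 4.3).
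3. Without separation, a second algorithm keeps semiorthogonality with asymptotically no more inner products than any strategy needs for the level $\epsilon^{3/4}$, which is the level used in [8] (Theorems 4.4 and 4.5).

Thus a separated Ritz value costs about one inner product each time its residual estimate falls by a factor $\sqrt\epsilon$. This continues after the Ritz value has converged to working accuracy. All bounds on inner products have explicit constants. The upper and lower bounds meet only when the precision is high relative to $k$, the bidiagonal entries and the gaps, and our smallness conditions are restrictive in double precision.

Section 2 gives the model and the recurrence for the loss of orthogonality. Section 3 proves the lower bound, and Section 4 develops the algorithms. Section 5 evaluates the cost in two examples, and Section 6 concludes.

We write $\|\cdot\|$ for the 2-norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. The $i$th entry of $x$ is $x(i)$, and short vectors are padded with zeros when necessary. Logarithms are natural, and $\log_+=\max\{\log,0\}$.

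## 2 The JBD process and its loss of orthogonality

Starting from a unit vector $u_1$ and $\tilde v_0=0$, the process computes
$$\alpha_i\tilde v_i=QQ^T\begin{pmatrix}u_i\\0\end{pmatrix}-\beta_i\tilde v_{i-1},\qquad \beta_{i+1}u_{i+1}=\tilde v_i(1:m)-\alpha_iu_i .$$
The projection is applied by solving a least squares problem. The vectors $\hat u_i$ do not enter these recurrences. As in JBDPRO, we do not reorthogonalize them; see [8, Theorem 4.2] for their orthogonality.

Put $K=2k$ and
$$M=(I_m,0)QQ^T,\quad H=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\quad y_{2i-1}=\begin{pmatrix}u_i\\0\end{pmatrix},\quad y_{2i}=\begin{pmatrix}0\\\tilde v_i\end{pmatrix}.$$
Let $b_{2i-1}=\alpha_i$, $b_{2i}=\beta_{i+1}$, $b_0=0$ and $Y_t=(y_1,\dots,y_t)$. We use only $\|M\|\le1$, so the results also apply to the Lanczos bidiagonalization of a single matrix.

With rounding errors and reorthogonalization, half step $t=1,\dots,K$ reads
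$$r_t=Hy_t-b_{t-1}y_{t-1}-f_t',\qquad b_ty_{t+1}=r_t-Y_tc_t-f_t''.\tag{2.1}$$
The correction $c_t$ lies in the space $\mathcal F_t$ of vectors supported on the indices $i<t$ with $t-i$ odd. This means that each vector is corrected by earlier members of its own family. The errors lie in the same block as $y_{t+1}$. They are *admissible* if
$$\|f_t'\|\le\epsilon,\qquad \|f_t''\|\le\epsilon\max\{1,\|c_t\|\},\qquad \big|\|y_j\|^2-1\big|\le\epsilon\ \text{ for all } j.\tag{2.2}$$
Here $\epsilon$ is a bound on local errors, larger than the roundoff unit $\mathbf u$. It must also cover the error of the inner solve and the drift of $\tilde v_i$ from the range of $Q$. Both are likewise assumed small in [8].

**Definition 2.1.** A *strategy* is a deterministic rule that acts as follows at half step $t$. It requests any number of inner products $(Z_tx)^T(Z_t\tilde x)$, where $Z_t=(Y_t,r_t)$ and $x,\tilde x$ are unit vectors. Each is returned with an error of at most $\epsilon$. It then chooses $c_t$. Each decision may depend on the input, on $b_1,\dots,b_{t-1}$ and on all earlier answers.

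Fix $0<\beta_*\le1$. The strategy *keeps the level* $\omega$ if, for all admissible errors and all $t\le K$,
$$b_1,\dots,b_t\ge\beta_*\quad\Longrightarrow\quad\|Y_t^Ty_{t+1}\|\le\omega .$$

Full, partial and selective reorthogonalization are strategies in this sense. Full reorthogonalization uses $k^2$ inner products. We do not count the normalizations, and we regard computations with scalars and short vectors as exact and free.

From now on we consider runs in which all $b_t\ge\beta_*$, and we assume
$$100k\omega^2\le\epsilon,\qquad \delta:=\frac{60k^{3/2}\epsilon}{\beta_*^2\,\omega}\le\frac12 .\tag{2.3}$$
These conditions imply $\epsilon\le\beta_*^2\omega/(120k^{3/2})$ and $\omega\le1/(12000k^{5/2})$. The entrywise threshold $\sqrt{\mathbf u/(2k+1)}$ of [8] gives the level $\omega=\sqrt{\mathbf u/2}$, which meets the first condition if $\epsilon\ge50k\mathbf u$.

Let $T_t$ be the symmetric tridiagonal matrix of order $t$ with zero diagonal and off-diagonal entries $b_1,\dots,b_{t-1}$. The matrix $T=T_K$ has the eigenvalues $\pm\theta_i$. Put $w_0=w_1=0$, and define $w_{t+1},\varphi_t\in\mathcal F_t$ by
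$$b_tw_{t+1}=Y_t^Tr_t-c_t,\qquad Y_t^Tr_t=T_tw_t-b_{t-1}w_{t-1}+\varphi_t .\tag{2.4}$$
This is the recurrence of Simon [17] and Larsen [12]. The next lemma bounds its error term, including the second-order effects of the corrections. It is proved in the Appendix.

**Lemma 2.1.** Let $t\le K+1$, and suppose that $\|w_{j+1}\|\le\omega/2$ for all $j<t$.

(i) For $j<t$ we have $b_j\le1.1$, $\|c_j\|\le3\omega$ and $\|Y_j^Ty_{j+1}-w_{j+1}\|\le2\epsilon/\beta_*$. In particular, $\|Y_j^Ty_{j+1}\|\le\omega$.

(ii) For $j\le\min\{t,K\}$ we have $\|\varphi_j\|\le13\sqrt k\,\epsilon/\beta_*$ and $\|Y_j^Tr_j\|\le2\omega$.

We next view the recurrence as a linear operator. Let $\mathcal F$ be the space of $K\times K$ matrices whose $t$th column lies in $\mathcal F_t$ for each $t$. Its dimension is $k^2$. For $F\in\mathcal F$, put $w_0[F]=w_1[F]=0$ and
$$z_t[F]=T_tw_t[F]-b_{t-1}w_{t-1}[F]+Fe_t,\qquad w_{t+1}[F]=z_t[F]/b_t .\tag{2.5}$$
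The vector $z_t[F]\in\mathcal F_t$ depends only on $T_t$ and the first $t$ columns of $F$. Define $\mathcal G:\mathcal F\to\mathcal F$ by $\mathcal GF=(z_1[F],\dots,z_K[F])$. Let $\sigma_1\ge\dots\ge\sigma_{k^2}$ be its singular values, and put
$$\Phi(\lambda)=\sum_j\log_+(\sigma_j/\lambda),\qquad \nu(\lambda)=\#\{j:\sigma_j\ge\lambda\}.$$
These quantities depend only on $B_k$.

Let $\mathcal R_t$ be the set of unit eigenvectors $x$ of $T_t$ that have a positive eigenvalue $\theta_x$ and a positive last entry $\ell(x)=x(t)$. It has $\lfloor t/2\rfloor$ elements. With $J=\operatorname{diag}(1,-1,1,\dots)$, the vector $Jx$ is an eigenvector for $-\theta_x$.

For $x\in\mathcal R_t$, let $E(x)\in\mathcal F$ have the entry $4x(i)x(j)$ wherever $j-i$ is positive and odd. For $F\in\mathcal F$ and any vector $v$,
$$\langle E(x),F\rangle=4x^TFx,\qquad v^TE(x)v=(v^Tx)^2-(v^TJx)^2 .\tag{2.6}$$
Hence the matrices $E(x)/2$, $x\in\mathcal R_t$, are orthonormal. Put $a(x)=E(x)/(4\ell(x))$. The first identity below is Paige's [15].

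**Lemma 2.2.** For $F\in\mathcal F$ and $x\in\mathcal R_t$,
$$x^Tz_t[F]=\frac{x^TFx}{\ell(x)}=\langle a(x),F\rangle,\qquad \|z_t[F]\|^2=2\sum_{v\in\mathcal R_t}\langle a(v),F\rangle^2 .$$
Moreover,
$$\Phi(\lambda)\ge\sum_i\log_+\frac1{\lambda\rho_i},\qquad \nu(\lambda)\ge\#\{i:\rho_i\le1/\lambda\}.\tag{2.7}$$

*Proof.* Let $W=(w_1[F],\dots,w_t[F])$. On the leading $t\times t$ block, (2.5) reads
$$T_tW-WT_t+F=z_t[F]e_t^T .\tag{2.8}$$
Multiplying by $x^T$ and $x$ gives the first identity.

The vectors $v$ and $Jv$, $v\in\mathcal R_t$, form an orthonormal basis, together with one null vector if $t$ is odd. That null vector is supported on odd indices, so it is orthogonal to $\mathcal F_t$. Since $Jz_t[F]=\pm z_t[F]$, the second identity follows.

Finally, let $s_i\in\mathcal R_K$ belong to $\theta_i$. Then $\ell(s_i)=\rho_i/\sqrt2$, so the map $F\mapsto z_K[F]$ has the nonzero singular values $1/\rho_i$. Now (2.7) follows from $\|\mathcal GF\|_F\ge\|z_K[F]\|$ and the minimax principle. ∎

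## 3 A lower bound for all semiorthogonalization strategies

While the level $\omega$ is kept, an inner product can reveal only about $\log(\omega/\epsilon)$ units of information about the errors. We compare this with the rate at which $\mathcal G$ expands volume. The idea comes from the data-rate theorem of control theory [19]. The last step of the proof is the null space argument of information-based complexity [20].

**Theorem 3.1.** Assume (2.3), and put $\tau=22k^{3/2}\omega/\epsilon$. Suppose that the exact process for $\{A,L\}$ and $u_1$ produces $B_k$, with all $b_t\ge\beta_*$. For every strategy that keeps the level $\omega$, there is an admissible run that computes exactly this $B_k$ and uses
$$N\ge\max\Big\{\frac{\Phi(\tau)}{\log\tau},\ \nu(\tau)\Big\}\tag{3.1}$$
inner products. In particular,
$$N\ge\frac{\Sigma}{\log\tau}-k\qquad\text{and}\qquad N\ge\frac12\sum_i\Big\lfloor\frac{\log(1/\rho_i)}{\log\tau}\Big\rfloor .\tag{3.2}$$

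*Proof.* Let $\mathring Y$ contain the $K+1$ exact Lanczos vectors. Its columns are orthonormal, and $\|T\|\le1$ and $b_t\le1$.

*Step 1: a family of runs.* Fix $F\in\mathcal F$ with $\|F\|_F\le\epsilon$. We construct a run that has the exact coefficients $b_t$ and satisfies
$$y_t=\mathring Y(e_t+\zeta_t),\qquad \zeta_t=w_t[F-C],\qquad\|\zeta_t\|\le2\omega .\tag{3.3}$$
Here $C=(c_1,\dots,c_K)$ collects the corrections chosen by the strategy. The vector $\zeta_t$ involves only $c_1,\dots,c_{t-1}$, and $\zeta_1=\zeta_2=0$.

Suppose that (3.3) holds up to $t$, and take $f_t'=-\mathring YFe_t$. Then
$$r_t=\mathring Y(b_te_{t+1}+g),\qquad g=T_t\zeta_t-b_{t-1}\zeta_{t-1}+Fe_t,\qquad\|g\|\le5\omega .$$
Thus $Z_t=\mathring Y(\Delta+V)$, where $\Delta=\operatorname{diag}(1,\dots,1,b_t)$ and $V=(\zeta_1,\dots,\zeta_t,g)$. We have $\|V\|_F\le5\sqrt k\,\omega$. A requested inner product equals
$$x^T\Delta^2\tilde x+\psi+x^TV^TV\tilde x,\qquad \psi=x^T(\Delta V+V^T\Delta)\tilde x .$$
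The last term has modulus at most $25k\omega^2\le\epsilon/4$. We answer with $x^T\Delta^2\tilde x$ plus the multiple of $\epsilon$ nearest to $\psi$, which is admissible. Since $|\psi|\le10\sqrt k\,\omega$, each request has at most $\tau$ possible answers.

The strategy now chooses $c_t$. Put $V_0=(\zeta_1,\dots,\zeta_t)$ and $\pi=g-(I+V_0)c_t$, so that
$$r_t-Y_tc_t=\mathring Y(b_te_{t+1}+\pi).$$
One admissible continuation normalizes this vector without error. Its norm is at least $b_t\ge\beta_*$, and the strategy keeps the level. Therefore
$$\|(I+V_0)^T\pi\|\le\omega(b_t+\|\pi\|).$$
As $\|V_0\|\le0.01$, we obtain $\|\pi\|\le1.1\omega b_t$ and then $\|c_t\|\le7\omega$.

The continuation that we actually choose keeps the exact $b_t$ and takes $f_t''=-\mathring YV_0c_t$. This error has norm at most $35\sqrt k\,\omega^2\le\epsilon$. It gives $y_{t+1}=\mathring Y(e_{t+1}+\zeta_{t+1})$ with
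$$b_t\zeta_{t+1}=g-c_t=\pi+V_0c_t .$$
Hence $\|\zeta_{t+1}\|\le1.1\omega+\epsilon/\beta_*\le2\omega$ and $0\le\|y_{t+1}\|^2-1\le4\omega^2\le\epsilon$. This completes the construction. By (3.3),
$$\|\mathcal G(F-C)\|_F\le3\sqrt k\,\omega .\tag{3.4}$$

*Step 2: volume.* Let $N$ be the largest number of inner products used in these runs. If there is no largest number, the theorem holds trivially. All the runs have the same $b_t$, so the sequence of answers determines $C$. The sequences form a tree of depth at most $N$, with at most $\tau$ branches at each node. Hence at most $\tau^N$ matrices $C$ occur.

Use coordinates in an orthonormal basis of right singular vectors of $\mathcal G$. The cube $[-\epsilon/k,\epsilon/k]^{k^2}$ lies in the ball $\|F\|_F\le\epsilon$. For fixed $C$, (3.4) confines the $j$th coordinate of $F$ to an interval of length $6\sqrt k\,\omega/\sigma_j$. So one matrix $C$ serves at most the fraction
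$$\prod_j\min\{1,\tau/\sigma_j\}=e^{-\Phi(\tau)}$$
of the cube. It follows that $\tau^Ne^{-\Phi(\tau)}\ge1$.

*Step 3: dimension.* Suppose that $N<\nu(\tau)$. Freeze the requests and corrections of the run with $F=0$. Each of its at most $N$ numbers $\psi$ then becomes an affine function of $F$. The span of the first $\nu(\tau)$ right singular vectors contains an $F$ with $\|F\|_F=\epsilon$ on which the linear parts of all these functions vanish.

By induction on the decisions of the strategy, the runs for this $F$ and for $0$ have the same answers and the same $C$. Applying (3.4) to both gives $\tau\epsilon\le\|\mathcal GF\|_F\le6\sqrt k\,\omega$, which is false. This proves (3.1).

Put $d_i=\log(1/\rho_i)/\log\tau$. By (2.7), $N\ge\sum_i\max\{d_i-1,0\}$ and $N\ge\#\{i:d_i\ge1\}$. The first of these inequalities gives the first bound in (3.2), and their sum gives the second. ∎

**Remark 3.1.** Most errors in the cube are expensive. If $F$ is uniformly distributed on it, Step 2 shows that the probability of using at most $N$ inner products is at most $\tau^Ne^{-\Phi(\tau)}$. By conditioning, the same holds for randomized strategies that always keep the level. The theorem concerns the errors allowed by (2.2). It does not assert that a particular floating point arithmetic commits them.

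## 4 The JBD process with near-optimal reorthogonalization

Our strategies estimate a part $D_t$ of the accumulated error matrix and remove its entire future effect. This takes two consecutive corrections. Put $\bar\epsilon=20k\epsilon/\beta_*$.

**Lemma 4.1.** Suppose that half step $t$ chooses a matrix $D_t\in\mathcal F$ that vanishes beyond column $t$, and uses
$$c_t=z_t[D_t]-b_{t-1}w_{t-1}[D_{t-1}],\qquad D_0=0 .\tag{4.1}$$
Define $F_0=0$, $F_t^-=F_{t-1}+\varphi_te_t^T$ and $F_t=F_t^--D_t$. Then $b_tw_{t+1}=z_t[F_t]$. For $x\in\mathcal R_t$, one inner product yields
$$\mu(x)=\mathrm{fl}\big((Y_tx)^Tr_t\big)+b_{t-1}x^Tw_{t-1}[D_{t-1}],\qquad|\mu(x)-\langle a(x),F_t^-\rangle|\le\epsilon ,\tag{4.2}$$
where $\mathrm{fl}$ denotes the returned value. Finally, $\|w_{t+1}\|\le\omega/2$ provided that
$$|\langle a(x),F_t\rangle|\le\bar\epsilon/\delta\qquad\text{for all }x\in\mathcal R_t .\tag{4.3}$$

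*Proof.* By induction, $w_t=w_t[F_{t-1}]=w_t[F_t^-]$ and
$$w_{t-1}=w_{t-1}[F_{t-1}^-]=w_{t-1}[F_t^-]+w_{t-1}[D_{t-1}].$$
So (2.4) gives $Y_t^Tr_t=z_t[F_t^-]-b_{t-1}w_{t-1}[D_{t-1}]$. Subtracting $c_t$ proves the first claim, and Lemma 2.2 gives (4.2). Under (4.3), Lemma 2.2 also gives
$$\|w_{t+1}\|\le\frac{\sqrt{2k}\,\bar\epsilon}{\delta\beta_*}=\frac{\sqrt2}{3}\,\omega .\qquad∎$$

By Lemma 2.1 and induction, such a strategy keeps the level $\omega$ if (4.3) follows from the bounds $\|\varphi_j\|\le13\sqrt k\,\epsilon/\beta_*$ for $j\le t$.

The first algorithm keeps a list $\mathcal L$ of the eigenvectors treated so far. A weight $h_s$ records how small $s^TF_ts$ is known to be.

> **Algorithm 1** (JBD with certified selective orthogonalization)
>
> Start with $\mathcal L=\emptyset$. For $t=1,\dots,K$:
>
> 1. Compute $r_t$ and $\mathcal R_t$.
> 2. For $x\in\mathcal R_t$, put $h(x)=\min\big\{1,\ \min_{s\in\mathcal L}(h_s+\|xx^T-ss^T\|_F)\big\}$.
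> 3. Put $\mathcal S_t=\{x\in\mathcal R_t:\ell(x)<\delta h(x)\}$, and compute $\mu(x)$ for $x\in\mathcal S_t$.
> 4. Put $D_t=\sum_{x\in\mathcal S_t}\mu(x)\ell(x)E(x)$. Apply the correction (4.1) and normalize.
> 5. For $s\in\mathcal L$, increase $h_s$ by $\sum_{x\in\mathcal S_t}|s^TE(x)s|$. Then add each $x\in\mathcal S_t$ to $\mathcal L$, with $h_x=\ell(x)$.

The term $z_t[D_t]$ orthogonalizes against the selected Ritz vectors, as in the method of Parlett and Scott [16]. The selection rule and the second correction are different. The latter makes the passage from $F_t^-$ to $F_t$ an orthogonal projection up to the measurement errors, as in Kaczmarz's method. Repeated corrections therefore cannot amplify the error matrix.

**Theorem 4.1.** Under (2.3), Algorithm 1 keeps the level $\omega$ for every input.

*Proof.* For $x\in\mathcal S_t$, (2.6) and (4.2) give
$$|x^TF_tx|=|x^TF_t^-x-\mu(x)\ell(x)|\le\epsilon\,\ell(x).\tag{4.4}$$
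The matrices $F_t$ and $F_t^-$ differ only along the orthonormal directions $E(x)/2$, $x\in\mathcal S_t$. The components of $F_t$ in these directions are $2x^TF_tx$. Also, $\sum_{x\in\mathcal R_t}\ell(x)^2\le1/2$, and column $t$ of $F_{t-1}$ is zero. Hence
$$\|F_t\|_F^2\le\|F_t^-\|_F^2+2\epsilon^2=\|F_{t-1}\|_F^2+\|\varphi_t\|^2+2\epsilon^2 .$$
Summing over at most $2k$ half steps gives $\|F_t^-\|_F,\|F_t\|_F\le\bar\epsilon$. In particular, $|\mu(x)\ell(x)|\le\bar\epsilon/2+\epsilon\le\bar\epsilon$.

A vector $s$ treated before half step $t$ has $s(t)=0$, so $s^TF_t^-s=s^TF_{t-1}s$. Line 5 and (4.4) therefore preserve the inequality $|s^TF_ts|\le\bar\epsilon h_s$ for all $s\in\mathcal L$. For $x\in\mathcal R_t\setminus\mathcal S_t$ we have $x^TD_tx=0$, and so
$$|x^TF_tx|=|x^TF_t^-x|\le\bar\epsilon\,h(x)\le\bar\epsilon\,\ell(x)/\delta .$$
Together with (4.4), this is (4.3). ∎

To count the inner products, we call the computed $B_k$ *$\gamma$-separated* if the $2k$ numbers $\pm\theta_i$ are at least $\gamma$ apart, where $0<\gamma\le1$. We then assume
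$$\delta\le\gamma^2/(10k^2),\qquad\text{and put}\qquad\delta_1=5\delta/\gamma .\tag{4.5}$$
Algorithm 1 itself does not use $\gamma$.

**Lemma 4.2.** Consider a run of Algorithm 1 with $\gamma$-separated $B_k$, and assume (2.3) and (4.5). For each $x\in\mathcal R_t$ with $\ell(x)<\delta$ there is a unique $i$ with $|\theta_x-\theta_i|\le0.11\gamma$, which we call the *class* of $x$. It satisfies
$$\min_\pm\|x\pm s_i\|\le\|xx^T-s_is_i^T\|_F\le2\ell(x)/\gamma,\qquad\rho_i\le2\ell(x)/\gamma .\tag{4.6}$$
Each $\mathcal R_t$ contains at most one vector of each class. If $s\in\mathcal R_j$ and $x\in\mathcal R_t$ have different classes and $j<t$, then
$$|s^TE(x)s|\le2\ell(s)^2/\gamma^2 .\tag{4.7}$$

*Proof.* We have $\|(T-\theta_x)x\|\le1.1\ell(x)\le0.11\gamma$. So one eigenvalue of $T$ lies within $0.11\gamma$ of $\theta_x$, and all the others are at distance at least $0.89\gamma$. That eigenvalue is positive, since the negative ones are at most $-\gamma/2$. Thus
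$$\sin\angle(x,s_i)\le1.25\,\ell(x)/\gamma\le1/8 .$$
This gives the first part of (4.6) and excludes two orthogonal vectors of the same class. If $t<K$, then $x(K)=0$, so $\rho_i/\sqrt2\le\sin\angle(x,s_i)$. If $t=K$, then $\rho_i=\sqrt2\,\ell(x)$. This proves the second part.

Next, multiply $T_ts=\theta_ss+b_j\ell(s)e_{j+1}$ by $x^T$ and by $(Jx)^T$. Since $|\theta_s\pm\theta_x|\ge0.78\gamma$, both $|s^Tx|$ and $|s^TJx|$ are at most $1.1\ell(s)/(0.78\gamma)$. Now (2.6) gives (4.7). ∎

**Theorem 4.2.** Assume (2.3) and (4.5). In every run with $\gamma$-separated $B_k$, Algorithm 1 uses
$$N\le\sum_{i=1}^k\Big\lfloor\frac{\log(1/\rho_i)}{\log(1/\delta_1)}\Big\rfloor$$
inner products.

*Proof.* Every treated vector has $\ell<\delta$, so it has a class. Let $s$ and $x$ be consecutive treated vectors of class $i$. At most $k^2$ vectors are treated in the whole run. By (4.7), when $x$ is tested we have
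$$h_s\le\ell(s)+2k^2\ell(s)^2/\gamma^2\le2\ell(s).$$
The selection rule and (4.6) then give
$$\ell(x)<\delta\Big(2\ell(s)+\frac{2\ell(s)+2\ell(x)}{\gamma}\Big),\qquad\text{so that}\qquad\ell(x)\le\delta_1\ell(s).\tag{4.8}$$
Thus the $j$th treated vector of class $i$ has $\ell\le\delta\delta_1^{j-1}$. By (4.6), its existence implies $\rho_i\le\delta_1^j$. ∎

Forming the Ritz vectors can dominate the cost of selective orthogonalization [10]. The next theorem shows that this cost can be made nearly linear in $k$. A *vector update* adds a multiple of one long vector to another. The proof, given in the Appendix, uses multipole expansions [6] in the manner of Gu and Eisenstat [7].

**Theorem 4.3.** Assume (2.3) and (4.5) for a given $\gamma$, and put $\kappa=k\log(1/\epsilon)/(\beta_*\gamma)$. There is an absolute constant $C_0$ with the following property. Suppose that $\delta\le\kappa^{-C_0}$, and that inner products, updates and normalizations have normwise relative errors at most $\kappa^{-C_0}\epsilon$. Then Algorithm 1 can be implemented with admissible errors so that every run with $\gamma$-separated $B_k$ uses its $N$ inner products and at most
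$$2N+O\big(k\log^3(1/\epsilon)\big)$$
vector updates. This count includes the formation of all Ritz vectors.

The accuracy hypothesis amounts to $O(\log\kappa)$ guard bits.

Multiple generalized singular values can produce clusters among the $\theta_i$. For this case we replace the projections by recursive least squares, as in set-membership estimation [2]. The determinant argument used for the count is standard in sequential estimation; see, for example, [1].

> **Algorithm 2** (JBD with least squares reorthogonalization)
>
> Start with the identity operator $\Omega$ on $\mathcal F$. For $t=1,\dots,K$:
>
> 1. Compute $r_t$ and $\mathcal R_t$, and put $D=0$.
> 2. For each $x\in\mathcal R_t$ in turn, put $a=a(x)$. If $\langle a,\Omega^{-1}a\rangle>\delta^{-2}$, compute $\mu(x)$, replace $\Omega$ by $\Omega+a\langle a,\cdot\rangle$, and then replace $D$ by $D+(\mu(x)-\langle a,D\rangle)\,\Omega^{-1}a$.
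> 3. Put $D_t=D$. Apply the correction (4.1) and normalize.

**Theorem 4.4.** Under (2.3), Algorithm 2 keeps the level $\omega$ for every input. In every run, its number $N$ of inner products satisfies
$$N\log\frac1{\sqrt2\,\delta\lambda}\le\Phi(\lambda)\qquad\text{for all }\lambda\ge1 .\tag{4.9}$$
In particular, $N\le k^2\log(5/\beta_*)\big/\log\big(1/(\sqrt2\,\delta)\big)$.

*Proof.* The matrix $D$ is a combination of the matrices $a(x)$ used so far, so it vanishes beyond column $t$. We follow $F=F_t^--D$ through the algorithm.

In line 2, the number $\mu'=\mu(x)-\langle a,D\rangle$ is within $\epsilon$ of $\langle a,F\rangle$. Let $\Omega'$ be the new operator and $F'=F-\mu'\Omega'^{-1}a$ the new matrix. Since $\langle a,\Omega'^{-1}a\rangle\le1$,
$$\begin{aligned}\langle F',\Omega'F'\rangle&=\langle F,\Omega F\rangle+\langle a,F\rangle^2-2\mu'\langle a,F\rangle+\mu'^2\langle a,\Omega'^{-1}a\rangle\\&\le\langle F,\Omega F\rangle+\epsilon^2 .\end{aligned}$$
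At the start of half step $t$, the operator $\Omega$ is the identity on matrices supported in column $t$, and that column of $F_{t-1}$ is zero. Adding $\varphi_te_t^T$ therefore increases the quadratic form by $\|\varphi_t\|^2$. Since $N\le k^2$, we obtain
$$\langle F_t,\Omega F_t\rangle\le338k^2\epsilon^2/\beta_*^2+k^2\epsilon^2\le\bar\epsilon^2 .$$
As $\Omega$ only increases, every $x\in\mathcal R_t$ satisfies $\langle a(x),\Omega^{-1}a(x)\rangle\le\delta^{-2}$ after line 2. The Cauchy–Schwarz inequality now gives (4.3).

Each inner product multiplies $\det\Omega$ by more than $\delta^{-2}$. At the end, $\Omega-I$ has rank at most $N$, and $\Omega-I\preceq\mathcal G^*\mathcal G$ by Lemma 2.2. Hence
$$\delta^{-2N}\le\det\Omega\le\prod_{j\le N}(1+\sigma_j^2)\le(2\lambda^2)^Ne^{2\Phi(\lambda)},$$
which is (4.9).

By (2.5), $\mathcal G$ is unit triangular and $\|\mathcal G^{-1}\|\le1+3.3/\beta_*\le5/\beta_*$. Thus $\prod_j\sigma_j=1$, and
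$$\Phi(1)=\sum_j\log_+(1/\sigma_j)\le k^2\log(5/\beta_*).\qquad∎$$

We now combine the bounds. Fix an input whose exact process produces $B_k$, with all $b_t\ge\beta_*$. Let $N^*(\omega)$ be the least $N$ for which some strategy keeps the level $\omega$ and uses at most $N$ inner products in every admissible run that computes this $B_k$.

**Theorem 4.5.** The following statements hold for runs that compute $B_k$.

(a) Let $B_k$ be $\gamma$-separated, and assume (2.3) and (4.5). Then
$$\frac{\Sigma}{\log(\omega/\epsilon)+\log(22k^{3/2})}-k\ \le\ N^*(\omega)\ \le\ \frac{\Sigma}{\log(\omega/\epsilon)-\log\big(300k^{3/2}/(\beta_*^2\gamma)\big)},$$
and Algorithm 1 meets the upper bound. In particular, let $\epsilon\to0$ with $\omega=\sqrt{\epsilon/k}/10$ and $\log(k/(\beta_*\gamma))=o(\log(1/\epsilon))$. Then
$$N^*(\omega)=\frac{2+o(1)}{\log(1/\epsilon)}\sum_{i=1}^k\log\frac1{\rho_i}+O(k).\tag{4.10}$$

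(b) Let $B_k$ be $\gamma$-separated, and assume (2.3) and (4.5). Suppose that $\omega'=\beta_*^2\gamma\,\omega/(6600k^3)$ also satisfies (2.3). Then Algorithm 1 uses at most $2N^*(\omega')$ inner products.

(c) Assume no separation. Let $\epsilon\to0$ with $\omega=\sqrt{\epsilon/k}/10$ and $\log(k/\beta_*)=o(\log(1/\epsilon))$, and fix $0<q<1/2$. Then Algorithm 2 uses at most
$$\Big(\frac1{2q}-1+o(1)\Big)N^*(\epsilon^{1/2+q})$$
inner products. For $q=1/4$ this is $(1+o(1))N^*(\epsilon^{3/4})$.

*Proof.* Part (a) combines the first bound in (3.2) with Theorems 4.1 and 4.2. In the limit considered, $\delta=\epsilon^{1/2-o(1)}$, so (2.3) and (4.5) eventually hold.

In (b), the value of $\tau$ for the level $\omega'$ is $1/\delta_1$. The claim follows from Theorem 4.2 and the second bound in (3.2).

In (c), the level $\epsilon^{1/2+q}$ eventually satisfies (2.3), and its value of $\tau$ is $\tau'=\epsilon^{q-1/2-o(1)}$. By (3.1), $\Phi(\tau')\le N^*(\epsilon^{1/2+q})\log\tau'$. Now apply (4.9) with $\lambda=\tau'$, and use $\sqrt2\,\delta\tau'=\epsilon^{q-o(1)}$. ∎

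## 5 Examples

Any lower bidiagonal $B_k$ with positive bidiagonal entries and $\|B_k\|<1$ arises from the exact process. It suffices to take $A=B_k$, $L=(I-B_k^TB_k)^{1/2}$ and $u_1=e_1$. In both examples we let $\epsilon\to0$ with
$$\omega=\sqrt{\epsilon/k}/10,\qquad k/\log(1/\epsilon)\to\infty,\qquad\log k=o(\log(1/\epsilon)).$$

**Example 5.1 (the worst case).** Let $b_t=1/2$ for $t<k$ and $b_t=1/8$ for $t\ge k$. The eigenvalues of $T_k$ are $\cos(j\pi/(k+1))$. By interlacing, $T$ has at least $\lfloor(k+1)/3\rfloor$ eigenvalues $\theta_i\ge1/2$.

For such an eigenvalue put $s_i(K+1)=0$. Backward induction gives
$$s_i(t-1)=8\theta_is_i(t)-s_i(t+1)\ge3s_i(t),\qquad k<t\le K .$$
Since $s_i(k)\le1/\sqrt2$, we get $\rho_i\le3^{-k}$. By (3.1) and (2.7),
$$N^*(\omega)\ge\Big(\frac{2\log3}{3}-o(1)\Big)\frac{k^2}{\log(1/\epsilon)} .$$
Theorem 4.4 gives an upper bound of the same order for all inputs. So for fixed $\beta_*\le1/8$, the worst-case cost is $\Theta(k^2/\log(1/\epsilon))$ inner products. A saving of order $\log(1/\epsilon)$ over full reorthogonalization is always possible, and no strategy can guarantee more.

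**Example 5.2 (evenly spaced values).** Let $\theta_i^2=1/8+i/(8k)$. Choose the leading block of $B_k$ so that all its left singular vectors have first component $k^{-1/2}$, and let $\beta_{k+1}=1/2$. The recurrence coefficients of the discrete Chebyshev polynomials give
$$\alpha_j\beta_{j+1}=\frac{j}{16k}\sqrt{\frac{k^2-j^2}{4j^2-1}},\qquad j<k .$$
All entries are at most $1$, and $\alpha_k\ge\min_i\theta_i$. So we may take $\beta_*=\gamma=1/(32k)$.

For a Jacobi matrix with eigenvalues $\theta_i^2$, the product of the first and last components of the $i$th eigenvector has modulus proportional to $1/\prod_{j\ne i}|\theta_i^2-\theta_j^2|$. Hence $\rho_i$ is proportional to $\binom{k-1}{i-1}/\theta_i$. From $\sum_i\rho_i^2=1$ and Stirling's formula,
$$\Sigma=(\log2-\tfrac12)k^2+O(k\log k).$$
Therefore (4.10) gives
$$N^*(\omega)=\big(2\log2-1+o(1)\big)\frac{k^2}{\log(1/\epsilon)} .$$

## 6 Conclusion

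Paige's theorem links the loss of orthogonality to convergence. In the normwise error model, we have shown that the residual estimates also determine the cost of preventing that loss. For separated Ritz values and high precision, the least number of inner products is given by (4.10). Algorithm 1 attains it with a proved orthogonality guarantee. With guard bits, its number of vector operations is optimal up to a factor $3+o(1)$ and an additive term $O(k\log^3(1/\epsilon))$.

For clustered Ritz values our result is weaker. It counts only inner products, and it compares with strategies that keep a stricter level. We have not analyzed rounding errors in the small-matrix computations, and we have not tested the algorithms numerically.

## Appendix: Proofs of Lemma 2.1 and Theorem 4.3

*Proof of Lemma 2.1.* Assume (i) for all indices below $j$. We prove (ii) for $j$, and then (i) for $j$ if $j<t$. Put $\pi_{i+1}=Y_i^Ty_{i+1}$ and $\pi_0=\pi_1=0$.

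Let $i<j$ with $j-i$ odd. By (2.1) and the symmetry of $H$,
$$y_i^Tr_j=(b_iy_{i+1}+b_{i-1}y_{i-1}+Y_ic_i+f_i'+f_i'')^Ty_j-b_{j-1}y_i^Ty_{j-1}-y_i^Tf_j' .$$
So entry $i$ of $Y_j^Tr_j-T_j\pi_j+b_{j-1}\pi_{j-1}$ equals
$$c_i^T\pi_j+(f_i'+f_i'')^Ty_j-y_i^Tf_j',$$
plus $b_{j-1}(\|y_j\|^2-\|y_{j-1}\|^2)$ if $i=j-1$. Its modulus is at most $3\omega^2+5.3\epsilon\le6\epsilon$. There are at most $k$ such entries, and all other entries vanish.

Since $\|T_j\|\le2.2$, replacing $\pi_j,\pi_{j-1}$ by $w_j,w_{j-1}$ adds at most $6.6\epsilon/\beta_*$. This proves the bound on $\varphi_j$. By (2.3) and (2.4), it follows that $\|Y_j^Tr_j\|\le1.65\omega+0.11\omega\le2\omega$.

Now let $j<t$. We have $\|Y_j^TY_j-I\|\le\epsilon+2\sqrt k\,\omega\le3\sqrt k\,\omega$, so $\|Y_j\|\le1.01$. From $r_j+b_{j-1}y_{j-1}=Hy_j-f_j'$ and $|y_{j-1}^Tr_j|\le2\omega$, we get
$$\|r_j\|^2\le(1+2\epsilon)^2+4.4\omega\le1.01^2 .$$
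By (2.4), $\|c_j\|\le2\omega+b_j\omega/2$. Hence (2.1) gives
$$b_j\sqrt{1-\epsilon}\le1.01+\epsilon+1.02\,(2\omega+b_j\omega/2).$$
Thus $b_j\le1.1$ and $\|c_j\|\le3\omega$. Finally,
$$b_j(\pi_{j+1}-w_{j+1})=-(Y_j^TY_j-I)c_j-Y_j^Tf_j''$$
has norm at most $9\sqrt k\,\omega^2+1.01\epsilon\le2\epsilon$. ∎

*Proof of Theorem 4.3.* The exponents in $\kappa^{O(1)}$ below are absolute and do not depend on $C_0$. Put $\epsilon_0=\kappa^{-C_0}\epsilon$. Since $\epsilon\le\delta\le\kappa^{-C_0}$, we have $\epsilon_0\ge\epsilon^2$. Steps 1 to 3 concern an admissible run with $\gamma$-separated $B_k$.

*Step 1: the size of the corrections.* For a vector $x\in\mathbb R^t$, write $x=x'+x''$, where $x''$ is the part whose indices have the parity of $t$. For $x\in\mathcal S_t$, Lemma 2.2 and (2.6) give $\ell(x)z_t[E(x)]=2x'$. Put $d(x)=\ell(x)w_t[E(x)]$. Then
$$c_t=2\sum_{x\in\mathcal S_t}\mu(x)x'-b_{t-1}\sum_{x\in\mathcal S_{t-1}}\mu(x)d(x).\tag{A.1}$$
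We claim that
$$\|d(x)\|\le3\sqrt{2k}/\beta_*,\qquad|\mu(x)|\le3\omega .\tag{A.2}$$

We first show that $\ell(x)\le3\ell(v)$ whenever $v\in\mathcal R_{t-1}$ has the same class as $x\in\mathcal S_t$. If $v$ was treated, this follows from (4.8).

Otherwise $h(v)\le\ell(v)/\delta<1$, so $h(v)=h_s+\|vv^T-ss^T\|_F$ for some $s\in\mathcal L$. By (4.6), $s$ has the same class as $v$, since for different classes the norm is at least $\sqrt2-0.4$. No member of $\mathcal S_{t-1}$ has this class. So by (4.7), half step $t-1$ increases $h_s$ by at most $\ell(s)\le h_s$. Therefore
$$\ell(x)<\delta h(x)\le2\delta h(v)+\frac{2\delta}{\gamma}\big(\ell(x)+\ell(v)\big)\le2\ell(v)+0.2\big(\ell(x)+\ell(v)\big),$$
which gives $\ell(x)\le3\ell(v)$.

It follows that $\ell(x)|v^TE(x)v|\le3\ell(v)$ for every $v\in\mathcal R_{t-1}$. If $\ell(v)\ge\delta$ or $v$ has the class of $x$, use $|v^TE(x)v|\le1$. Otherwise use (4.7). Lemma 2.2 at $t-1$ now gives the first bound in (A.2).

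For the second bound, we show that $|v^TF_tv|\le2\bar\epsilon\,\ell(v)/\delta$ for all $v\in\mathcal R_{t-1}$. There are three cases.

- If $\ell(v)\ge\delta$, use $\|F_t\|_F\le\bar\epsilon$.
- If $\ell(v)<\delta$ and no member of $\mathcal S_t$ has the class of $v$, then $|v^TD_tv|\le\bar\epsilon\,\ell(v)$ by (4.7). Combine this with (4.3) at $t-1$.
- If some $x\in\mathcal S_t$ has the class of $v$, then (4.4), (4.6) and $\ell(x)\le3\ell(v)$ give $|v^TF_tv|\le11\bar\epsilon\,\ell(v)/\gamma$, which suffices.

By Lemma 2.2, $\|w_t[F_t]\|\le\omega$ for every $t$. Since
$$z_t[F_t^-]=T_tw_t-b_{t-1}w_{t-1}[F_{t-1}]+\varphi_t,$$
the estimate (4.2) gives $|\mu(x)|\le3\omega$.

*Step 2: the form of $d(x)$.* Write $\theta=\theta_x$ and $\ell=\ell(x)$. The vector $x-e_t/\ell$ is orthogonal to $x$, so the equation $(T_t-\theta)g=x-e_t/\ell$ has a solution. The matrix $X=xg^T-gx^T$ satisfies
$$T_tX-XT_t=G,\qquad G=(xe_t^T+e_tx^T)/\ell-2xx^T .$$
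Take $F=E(x)$ in (2.8) and add the transpose. This gives
$$T_t(W-W^T)-(W-W^T)T_t=G-JGJ .$$
The matrix $X+JXJ$ solves the same equation. Since $T_t$ has simple eigenvalues, the only antisymmetric matrix that commutes with it is zero. Hence $W-W^T=X+JXJ$. With $\xi=\ell Xe_t$, we obtain
$$d(x)=2\xi'',\qquad\xi(t)=0,\qquad(T_t-\theta)\xi=\ell(e_t-\ell x).\tag{A.3}$$
The last equation contains $\theta\xi'=T_t\xi''+\ell^2x'$, and $\theta\ge\gamma/3$. With (A.2), this gives $\|\xi\|\le\kappa^{O(1)}$.

Because $\xi(t)=0$, we also have $\|(T-\theta)\xi\|\le\ell$. So if $x$ has class $i$, then $\xi$ lies within $2\ell/\gamma$ of the span of $s_i$.

*Step 3: reuse.* Classes can be recognized during the run. Two treated vectors have the same class exactly when their eigenvalues differ by less than $\gamma/2$. For the first two treated vectors of each class we form $Y_tx$ and $Y_t\xi$. This makes at most $4k$ products.

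Let $s$ be the second treated vector of a class, and keep its product. For every later treated $x$ of that class, (4.6), (4.8) and Step 2 show that $x$ and $\xi$ lie within $\kappa^{O(1)}\delta^2$ of the span of $s$. In the operations on long vectors, we replace them by their projections onto that span.

Recall that $\|Y_t^Tr_t\|\le2\omega$, $|\mu(x)|\le3\omega$ and $\delta\omega\le\kappa^{O(1)}\epsilon$. The replacement therefore changes each inner product, and each vector $Y_tc_t$, by at most
$$\kappa^{O(1)}\delta^2\omega\le\kappa^{O(1)}\delta\epsilon .$$
This is at most $\epsilon/2$ if $C_0$ is large enough. The two parity parts of a product are its two blocks. So by (A.1), each treatment costs one inner product and two updates once the products are available.

*Step 4: forming the products.* For each dyadic interval $I$ of indices, write the principal submatrix of $T$ as $T_I=S\operatorname{diag}(\lambda_l)S^T$ with $S$ orthogonal. Let $Y_I$ contain the vectors $y_j$, $j\in I$. Once they are all available, we store the columns $\bar y_l$ of $Y_IS$.

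Suppose that $I\subset\{1,\dots,t\}$. By (A.3), the vectors $(T_I-\theta)x_I$ and $(T_I-\theta)\xi_I+\ell^2x_I$ are supported on the two ends of $I$. Hence, for $\lambda_l\ne\theta$, the $l$th entries of $S^Tx_I$ and $S^T\xi_I$ are combinations of the four numbers
$$S_{el}\,(\lambda_l-\theta)^{-j},\qquad e\text{ an end of }I,\quad j=1,2 .$$
The coefficients do not depend on $l$ and have size $\kappa^{O(1)}$.

Bisect $[-4,4)$ repeatedly, until the cells have length in $(\gamma/8,\gamma/4]$. For each cell at each level that contains some $\lambda_l$, with center $c$ and radius $r$, store the moments
$$\sum_{\lambda_l\text{ in the cell}}S_{el}\Big(\frac{\lambda_l-c}{r}\Big)^j\bar y_l,\qquad0\le j<j_0=\lceil2\log_2(1/\epsilon)\rceil .$$
This takes $O(|I|\,j_0\log\kappa)$ updates.

For a given $\theta$, split $[-4,4)$ into near and far cells. The near cells are the finest cell that contains $\theta$ and its neighbors. There are at most three far cells per level, and each satisfies $|\theta-c|\ge3r$. On a far cell, the first $j_0$ terms of the Taylor expansions of $(\lambda-\theta)^{-1}$ and $(\lambda-\theta)^{-2}$ about $c$ have error $O(2^{-j_0}\gamma^{-2})$. The contribution of that cell is thus obtained from its moments.

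The near cells are summed directly. Their union is an interval shorter than $\gamma$, so it contains at most one eigenvalue of $T$. Decoupling $I$ changes $T$ by a matrix of rank at most four, so the union contains at most five of the $\lambda_l$. Hence $Y_Ix_I$ and $Y_I\xi_I$ cost $O(j_0\log\kappa)$ updates each.

The set $\{1,\dots,t\}$ is a union of $O(\log K)$ dyadic intervals. The vectors $\bar y_l$ of an interval are computed by the same procedure from its two halves, because an eigenvector of $T_I$ satisfies the same kind of relation on each half. The stored vectors, the moments and the $4k$ products together cost
$$O(k\log K\cdot j_0\log\kappa)=O\big(k\log^3(1/\epsilon)\big)$$
updates.

Each evaluation has truncation and rounding errors of at most $\kappa^{O(1)}\epsilon_0$. The exact map from the stored vectors of two halves to those of their union is orthogonal, so the errors from different intervals at most add. Every product therefore has error $\kappa^{O(1)}\epsilon_0$. For large $C_0$, these errors and the remaining roundings contribute at most $\epsilon/2$ to each inner product and to each $f_t''$.

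*Step 5: admissibility.* The accuracy in Step 4 does not depend on separation, once $\|\xi\|$ is bounded. The bounds on $\mu(x)$, on $\|\xi\|$ and on the distances to the span of $s$ involve only known scalars and short vectors. The implementation checks them before use. If a check fails, it evaluates $Y_tx$ and $Y_tc_t$ directly from then on. Every run is therefore admissible. If its $B_k$ is $\gamma$-separated, Steps 1 to 3 show that no check fails, and the stated count follows. ∎
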